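\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\spn}{\operatorname{span}}

\title{\sffamily\bfseries Exact Transformer Compilation Beyond Single Transforms: The Cost of Removing Activation--Activation Products Survives Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can be compiled exactly into affine maps, routing and scalar nonlinearities. Salishev, Volkovich and Granichin proved that this adds at least $N^2+Nd$ nonlinear evaluations per head, for $N$ tokens and head dimension $d$, provided that each transform is compiled separately. We raise their bound and remove the proviso. In their setting the bound becomes $2N^2+Nd$, and $3N^2$ for piecewise Lipschitz nonlinearities; both are asymptotically sharp for fixed $d$. When the head is compiled as one map, every such network makes at least as many evaluations as the rank of an $N\times(N-1)\times d$ matrix product, which is optimal within a factor 8. With algebraic functions, the exponential, the sigmoid and GELU it makes at least $3N(N-1)$, whereas the optimum with products of activations is $N(N-1)$ or $N(N-1)+1$. For a model with $L$ blocks of $h$ heads, almost any fixed weights and a width independent of $N$, the two counts are at least $(3-o(1))LhN^2$ and exactly $(1+o(1))LhN^2$. No bound uses a complexity hypothesis.
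\end{abstract}

\section{Introduction}

An accelerator runs fixed linear maps on a fast multiply--accumulate array and scalar nonlinearities on a slower pointwise unit. Attention also multiplies activations with each other, in $\Score=QK^\top/\sqrt d$ and $\Mix=PV$. Salishev, Volkovich and Granichin~\cite{svg} showed that squares can replace these products, and that any replacement has a price: $N^2$ scalar evaluations for $\Score$ and $Nd$ for $\Mix$~\cite[Theorem~2]{svg}. Their proof counts independent outputs. This leaves two gaps.

The first is $\Mix$, which has only $Nd$ outputs but $N^2$ attention weights as inputs. The second is fusion. A head also has only $Nd$ outputs, so counting them gives no quadratic bound against a compiler that avoids forming $QK^\top$. The authors state this limit themselves~\cite[Section~S1]{svg}. We close both gaps in three steps.

\emph{Separate transforms.} $\Mix$ costs $N^2+Nd$ evaluations for arbitrary scalar functions and $2N^2$ for piecewise Lipschitz ones (Theorem~\ref{thm:mix}).

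\emph{One fused head.} A head needs quadratically many evaluations for all piecewise Lipschitz functions, even for $d=1$. For the functions used in~\cite{svg}, every exact graph contains the score differences as affine combinations of its own values. It then pays $N(N-1)$ three times: for the scores, for the exponentials and for the mixing (Theorem~\ref{thm:head}).

\emph{A fused model.} These costs add over heads and blocks, even if the compiler knows the weights and fuses across LayerNorm, residual sums and MLPs (Theorem~\ref{thm:model}).

\emph{Related work.} Quadratic time bounds for attention in small dimension rest on fine-grained complexity hypotheses~\cite{keles,alman,saha}. Saha, Xu, Ye and Yu~\cite{saha} also use derivatives to extract matrix products from circuits over $+,-,\times,/,\exp,\ln$. They obtain size $LhN^{\omega-o(1)}$ at width $\Theta(N)$ if the matrix multiplication exponent $\omega$ exceeds 2. Lin and Myrisiotis~\cite{lin} carry this over to branching machines. They also prove the bound $LhN^2-N$ at the same width by counting the weights, which are inputs there. Approximate attention in fixed dimension is subquadratic, and near-linear for $d\le3$~\cite{huang}.

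Our tools are classical. Transcendence-degree bounds go back to Motzkin and Belaga, and substitution to Pan~\cite{bcs}. Winograd proved that a matrix--vector product needs $N^2$ multiplications~\cite{winograd}, and Shamos and Yuval bounded the number of square roots in a computation~\cite{shamos}. We use the differential forms of Ax and Rosenlicht~\cite{ax,rosenlicht}. Lemmas~\ref{lem:indep} and~\ref{lem:forms} are structure results of the kind proved by Risch for elementary functions~\cite{risch} and by Singer, Saunders and Caviness for error functions~\cite{ssc}.

\emph{What is new.} Unlike the bound of~\cite{svg}, Theorems~\ref{thm:head} and~\ref{thm:model} prescribe no intermediate value. Unlike the unconditional bounds of~\cite{saha,lin}, they hold at constant width, where they are quadratic in the number of inputs, and they leave all linear operations free. They concern exact computation, so they do not replace the conditional bounds for approximation.

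\section{Results}

The proofs are collected in Methods.

\subsection{Graphs and three classes of scalar functions}

We keep the vocabulary of~\cite{svg}. A \emph{product-free graph} over a set $\Phi$ of scalar functions is a finite acyclic graph of fixed affine maps, unary maps from $\Phi$, and routing. Routing copies values or selects among them by comparisons. A \emph{graph with products} may also multiply computed values. The \emph{pointwise work} $\PW$ is the number of scalar unary evaluations. Everything else is free.

\begin{definition}[Function classes]
A function has a property \emph{piecewise} if every open interval in its domain contains an open interval on which the property holds. The function is
\begin{enumerate}
\item \emph{standard} if it is piecewise of the form $\psi(t)$, $\psi(e^{ct})$ or $\gelu(t)$, with $\psi$ analytic and algebraic and $c\in\R$;
\item \emph{exp--log} if the pieces may also be $\log t$ or rational functions of $t$ and $e^{ct}$;
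\item \emph{regular} if it is piecewise Lipschitz.
\end{enumerate}
A set $\Phi$ is in a class when all its members are.
\end{definition}

Each class contains the previous one. ReLU, $\tanh$ and finite lookup tables are standard. So is the set of all functions that the compilations of~\cite{svg} use,
\[
\Phi_{\mathrm{all}}=\{(\cdot)^2,\ (\cdot)^{-1},\ (\cdot)^{-1/2},\ \exp,\ \sigma,\ \gelu\},
\]
where $\sigma$ is the sigmoid. SiLU and Mish are exp--log. The set $\Phi$ may be infinite and may depend on $N$.

Fused bounds need some regularity. The digit interleaving of~\cite[Section~S1]{svg}, with an injection $\R\to[0,1)$ built into each encoder, computes any map with $n$ inputs and $r$ outputs by $n+r$ evaluations. For a head this is $4Nd$.

Throughout, $N\ge2$ and $m=N(N-1)$. We write $R$ for the real tensor rank of the product of an $N\times(N-1)$ and an $(N-1)\times d$ matrix. Flattening the tensor gives $R\ge\max(m,Nd)$. Table~\ref{tab:bounds} lists the results.

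\begin{table}[t]
\caption{\textbf{Bounds on pointwise work.} The last column is attained by some $\Phi$ of the class. In $o(1)$ terms only $N$ grows. $M$ and $\tau$ are defined before Theorem~\ref{thm:model}. A dash marks a setting outside the theorem of~\cite{svg}.}
\label{tab:bounds}
\centering\small
\begin{tabular}{lllccc}
\toprule
Target & Products & $\Phi$ & Bound of~\cite{svg} & New bound & Attained\\
\midrule
$\Score$ and $\Mix$, separately & no & any & $N^2+Nd$ & $2N^2+Nd$ & $2N^2+4Nd$\\
 & no & regular & $N^2+Nd$ & $3N^2$ & $(3+o(1))N^2$\\
\midrule
Fused head & no & regular & -- & $R$ & $8R$\\
 & no & standard & -- & $R+2m$ & $(4+o(1))N^2$\\
 & yes & exp--log & -- & $m$ & $m+1$\\
\midrule
Fused model & no & standard & -- & $3M-2\tau$ & $(4+o(1))M$\\
 & yes & exp--log & -- & $M$ & $M+\tau$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Value mixing has a quadratic cost}

\begin{theorem}[Lower bound for value mixing]
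\label{thm:mix}
Let a product-free graph over $\Phi$ compute $PV$ for all $P\in\R^{N\times N}$ and $V\in\R^{N\times d}$. Then $\PW\ge N^2+Nd$ for every $\Phi$, and $\PW\ge2N^2$ for regular $\Phi$.
\end{theorem}

The first bound has the same hypotheses as the bound $Nd$ of~\cite{svg}. Adding their $N^2$ for $\Score$ gives the first two rows of Table~\ref{tab:bounds}. For a DeiT-Tiny head ($N=197$, $d=64$), the bound rises from $51{,}417$ evaluations to $90{,}226$, and to $116{,}427$ for regular functions.

\subsection{Fusing a head does not remove the cost}

Let $\Att(Q,K,V)=\mathrm{softmax}(QK^\top/\sqrt d)\,V$ for $Q,K,V\in\R^{N\times d}$.

\begin{theorem}[Lower bound for a fused head]
\label{thm:head}
Let a graph over $\Phi$ compute $\Att$ on a nonempty open set.
\begin{enumerate}
\item[(i)] If the graph is product-free, then
\[
\PW\ge\begin{cases}R&\text{for regular }\Phi,\\ R+m&\text{for exp--log }\Phi,\\ R+2m\ \ge\ 3N(N-1)&\text{for standard }\Phi.\end{cases}
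\]
\item[(ii)] With products, $\PW\ge m/2$ for regular $\Phi$ and $\PW\ge m$ for exp--log $\Phi$.
\end{enumerate}
\end{theorem}

The defining formula of a head makes $N^2+N$ evaluations. Every product-free compilation over a standard set, fused or not, therefore adds at least $2N^2-4N$.

\subsection{The costs add over heads and blocks}

A \emph{model} maps $N$ tokens of width $D$ through $L$ blocks. A block applies LayerNorm, forms the queries, keys and values of $h$ heads of dimension $d$, and adds a projection of the head outputs to the tokens. It then applies a second LayerNorm and a GELU MLP of hidden width $D'$, and adds the result. LayerNorm has a fixed $\varepsilon>0$. The \emph{weights} are the coefficients of the tokenwise affine maps, including the LayerNorm gains and biases. Put
\[
M=LhN(N-1),\qquad \tau=LN(2D+hd+D').
\]

\begin{theorem}[Lower bound for a fused model]
\label{thm:model}
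Let $Lh\le\binom{D-1}{2}$. For all weights outside a set of measure zero, every graph over $\Phi$ that computes the model on a nonempty open set satisfies
\begin{enumerate}
\item[(i)] $\PW\ge M-\tau$, if it is product-free and $\Phi$ is regular;
\item[(ii)] $\PW\ge M$, even with products, if $\Phi$ is exp--log;
\item[(iii)] $\PW\ge3M-2\tau$, if it is product-free and $\Phi$ is standard.
\end{enumerate}
\end{theorem}

The graph may depend on the weights in any way. For DeiT-Tiny the width condition reads $36\le18{,}145$. The term $\tau$ is linear in $N$, so (i) and (iii) are bounds for long contexts.

\begin{corollary}[Arithmetic circuits]
\label{cor:circuit}
A circuit over $+,-,\times,/,\exp,\ln$ that computes $\Att$ on a nonempty open set has at least $N(N-1)$ gates $\exp$ or $\ln$. For a model as in Theorem~\ref{thm:model} it has at least $LhN(N-1)$ such gates.
\end{corollary}

\subsection{The bounds are attained or nearly attained}

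\begin{proposition}[Upper bounds]
\label{prop:upper}
The following graphs over $\Phi_{\mathrm{all}}$ exist. In $o(1)$ terms, $N\to\infty$ with all other sizes fixed.
\begin{enumerate}
\item[(i)] Product-free graphs for $\Score$ with $\PW=(1+o(1))N^2$ and for $\Mix$ with $\PW=(2+o(1))N^2$.
\item[(ii)] Product-free graphs for $\Att$ with $\PW\le4R+N^2+2Nd\le8R$, and with $\PW=(4+o(1))N^2$. A product-free graph for the model with $\PW=(4+o(1))M$.
\item[(iii)] Graphs with products for $\Att$ with $\PW=m+1$ and for the model with $\PW\le M+\tau$.
\end{enumerate}
\end{proposition}

The product-free cost of attention is thus $\Theta(R)$ for all $N$ and $d$. Over $\Phi_{\mathrm{all}}$, removing products raises the optimal cost of a head by at least $2N(N-1)-1$ and, for fixed $d$, by at most $(3+o(1))N^2$.

\section{Discussion}

The case made in~\cite{svg} for hardware that multiplies two activations does not depend on how a compiler divides the model. With such products, the textbook graph has asymptotically optimal pointwise work among all exp--log graphs. Without them, any exact graph over standard functions does asymptotically at least three times as much.

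The theorems concern dense attention in exact real arithmetic. Theorem~\ref{thm:model} must exclude some weights, since a head with a zero output projection costs nothing. It does not certify a particular trained model.

\emph{Future work.} Two questions remain open. For standard functions and fixed $d$, the leading constant of the fused product-free cost lies between 3 and 4, and we do not determine it. For general regular functions, Theorem~\ref{thm:head} fixes the order of the total work, but does not show that the added work is quadratic.

\section{Methods}

\subsection{Notation and local form}

The input is $x\in\R^n$, and $F'$ is the Jacobian of a map $F$. We list the unary evaluations in topological order as $y_t=\phi_t(\ell_t)$, $t=1,\dots,u$. Once the routing is fixed, a product-free graph has the form
\begin{equation}
\label{eq:form}
\ell_t=\alpha_tx+\sum_{s<t}A_{ts}y_s+\beta_t,\qquad F=C_0x+\sum_tC_ty_t+\beta_0,
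\end{equation}
with constant coefficients. The next lemma uses nested shrinking, as in~\cite{lin}.

\begin{lemma}[Local form]
\label{lem:local}
Let a graph over a regular set, with or without products, be defined on a nonempty open set. On some open ball $B$ in that set, the routing is constant, and each $\ell_t$ is constant or stays in an interval on which $\phi_t$ is Lipschitz. For a standard or exp--log set, $\phi_t$ is given on that interval by one analytic formula of its class.
\end{lemma}
\begin{proof}
Go through the graph in order, keeping a ball on which all earlier values are continuous. Two compared values either agree on the ball or are strictly ordered on a smaller ball. A nonconstant $\ell_t$ takes all values in some open interval. This interval contains one with the required property, and we pass to a ball in its preimage.
\end{proof}

For regular sets we work on $B$. We absorb constant evaluations into the affine maps, so $u\le\PW$.

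\subsection{Jacobians of product-free graphs}

A \emph{slope map} with $u$ slopes is a polynomial map $J$ from $\R^u$ to matrices, defined by
\[
g_t=\alpha_t+\sum_{s<t}A_{ts}a_sg_s,\qquad J(a)=C_0+\sum_ta_tC_tg_t .
\]
Here the rows $\alpha_t$, scalars $A_{ts}$, columns $C_t$ and matrix $C_0$ are real constants. A change of $a_t$ changes each later $g_s$ by a multiple of $g_t$. Hence $\partial J/\partial a_t=w_tg_t$ for a column $w_t$ that depends on $a$.

\begin{lemma}[One slope per evaluation]
\label{lem:slope}
If a product-free graph over a regular set computes $F$, there is a slope map with $u$ slopes such that $F'(x)\in J(\R^u)$ for almost all $x\in B$. With products, $F'(x)$ is almost everywhere a fixed polynomial in $x$, $y_1,\dots,y_u$ and $u$ further numbers.
\end{lemma}
\begin{proof}
All values are locally Lipschitz on $B$. By Rademacher's theorem they are all differentiable at almost every $x$. At such a point the Lipschitz bound on $\phi_t$ gives $|y_t'\xi|\le c\,|\ell_t'\xi|$ for all directions $\xi$. So $y_t'=a_t\ell_t'$ for some number $a_t$. Now differentiate~\eqref{eq:form}, with $g_t=\ell_t'$. At a product node use the product rule; every value is a polynomial in $x$ and the $y_t$.
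\end{proof}

\begin{lemma}[Rank-one decomposition]
\label{lem:rank}
Let $\mathcal A$ be an affine space of matrices with direction space $\mathcal L$, and let $J$ be a slope map with $u$ slopes. Suppose that $\mathcal A\cap J(\R^u)$ is Zariski dense in $\mathcal A$. Then there are linear forms $\mu_t$ on $\mathcal L$, columns $w_t$ and rows $g_t$ with $X=\sum_{t=1}^u\mu_t(X)\,w_tg_t$ for all $X\in\mathcal L$.
\end{lemma}
\begin{proof}
A semialgebraic set has the dimension of its Zariski closure and is a finite union of smooth manifolds~\cite[Chapter~2]{bcr}. So $\mathcal A\cap J(\R^u)$ has positive measure in $\mathcal A$, and so has the image of some smooth manifold $\Sigma\subseteq J^{-1}(\mathcal A)$. By Sard's theorem, the differential of $J|_\Sigma$ is onto $\mathcal L$ at some point $a$. Let $\mu\colon\mathcal L\to\R^u$ be a linear right inverse. Then $X=\sum_t\mu_t(X)\,\partial J/\partial a_t(a)$.
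\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

Let $F(P,V)=PV$ and $n=N^2+Nd$. For $\xi=(P_1,V_1)$ and $\zeta=(P_2,V_2)$,
\[
F'(\xi)\zeta=P_1V_2+P_2V_1 .
\]
This bilinear map is symmetric, and it vanishes for all $\zeta$ only if $\xi=0$.

\emph{Arbitrary $\Phi$.} Suppose that $u<n$. Color each input by the joint outcome $\rho$ of the routing. There are finitely many colors, each with its own coefficients in~\eqref{eq:form}. For each $\rho$ choose $\xi_\rho\ne0$ with $\alpha_t^\rho\xi_\rho=0$ for all $t$. If $x$ and $x+s\xi_\rho$ both have color $\rho$, induction on $t$ shows that they give the same $y_t$. Hence
\begin{equation}
\label{eq:shift}
F(x+s\xi_\rho)-F(x)=s\,C_0^\rho\xi_\rho .
\end{equation}
Gallai's theorem~\cite{grs} states that for every finite coloring of $\R^n$ and every finite $W\subset\R^n$, some set $x+sW$ with $s>0$ has a single color. Let $W$ consist of $0$, the unit vectors $e_b$, all $\xi_\rho$ and all $\xi_\rho+e_b$. Let $\rho$ be the color obtained. Subtracting~\eqref{eq:shift} at $x$ from~\eqref{eq:shift} at $x+se_b$ gives $s^2F'(\xi_\rho)e_b=0$ for every $b$. So $\xi_\rho=0$, a contradiction.

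\emph{Regular $\Phi$.} The Jacobians $F'(\xi)$, $\xi\in\R^n$, form a linear space. Those at almost all points of $B$ are Zariski dense in it. Lemmas~\ref{lem:slope} and~\ref{lem:rank} give
\[
F'(\xi)\zeta=\sum_t\mu_t(\xi)\,(g_t\zeta)\,w_t
\]
with $\mu_t$ linear. Discard the terms with $w_t=0$, leaving $u_0\le u$ terms, and choose a row $\lambda$ with all $c_t=\lambda w_t$ nonzero. The maps $\xi\mapsto(\mu_t(\xi))_t$ and $\zeta\mapsto(g_t\zeta)_t$ into $\R^{u_0}$ are injective. On the subspace $\{V=0\}$, of dimension $N^2$, we have $F'(\xi)\zeta=0$. The two images of this subspace are therefore orthogonal for the nondegenerate form $\sum_tc_tp_tq_t$ on $\R^{u_0}$. Thus $2N^2\le u_0$. \qed

\subsection{Exponentials and GELU have no hidden relations}

Let $\mathcal O$ be the ring of real-analytic functions on $B$ and $\K$ its field of fractions. Let $\delta$ be an $\R$-linear derivation from $\K$ to a $\K$-vector space. Differentiating minimal polynomials gives two facts. The chain rule $\delta\psi(f)=\psi'(f)\,\delta f$ holds for algebraic $\psi$. And the image of a subfield spans a space whose dimension is at most its transcendence degree over $\R$. For $z\in\mathcal O$ put
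\[
\theta(z)=e^{-z}\,\delta e^z-\delta z .
\]
This measures the failure of the chain rule for the exponential. It is $\Q$-linear in $z$ and vanishes on constants.

\begin{lemma}[Independence]
\label{lem:indep}
There is such a derivation $\delta$ that obeys the chain rule for $\gelu$ and has the following property. If $z_1,\dots,z_p\in\mathcal O$ are $\Q$-linearly independent modulo constants, then $\delta x_1,\dots,\delta x_n,\theta(z_1),\dots,\theta(z_p)$ are $\K$-linearly independent.
\end{lemma}
\begin{proof}
Start with the universal derivation $\delta\colon\K\to\Omega$ into the K\"ahler differentials of $\K$ over $\R$. We use three facts from~\cite{ax,rosenlicht}.
\begin{itemize}
\item Elements of $\K$ are algebraically dependent over $\R$ exactly when their differentials are linearly dependent.
\item Each partial derivative $\partial_b$ acts on $\Omega$ by $\mathcal D_b(f\,\delta g)=(\partial_bf)\,\delta g+f\,\delta\partial_bg$.
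\item If $c_i\in\R$ are $\Q$-linearly independent and $\sum_ic_i\,\delta f_i/f_i+\delta g=0$, then all $f_i$ and $g$ are algebraic over $\R$, hence constant~\cite[Proposition~4]{rosenlicht}.
\end{itemize}
Call a form \emph{flat} if every $\mathcal D_b$ kills it. Flat forms that are independent over $\R$ are independent over $\K$. Indeed, apply $\mathcal D_b$ to a shortest relation in which one coefficient is 1. The result is shorter, so all coefficients are constant.

\emph{Exponentials.} Each $\theta(z)$ is flat, since $\mathcal D_b\theta(z)=\delta(e^{-z}\partial_be^z)-\delta\partial_bz=0$. Suppose $\sum_kb_k\theta(z_k)=0$ with real $b_k$. Write $b_k=\sum_in_{ki}c_i$ with integers $n_{ki}$ and $\Q$-independent $c_i$. By the third fact, each $\exp(\sum_kn_{ki}z_k)$ is constant, so all $n_{ki}$ vanish. Hence the $\theta(z_k)$ are independent over $\K$. Let $\Lambda$ be the real span of all $\theta(z)$.

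\emph{GELU.} Write $\gelu(t)=t\,\Gamma(t)$, where $\gamma=\Gamma'$ is the standard normal density. For $\ell\in\mathcal O$ put
\[
\eta(\ell)=\delta\Gamma(\ell)-\gamma(\ell)\,\delta\ell .
\]
Then $\eta(-\ell)=-\eta(\ell)$, and $\eta$ vanishes on constants. Let $\ell_1,\ell_2,\dots$ be nonconstant and distinct up to sign. Put $\gamma_s=\gamma(\ell_s)$ and
\[
\theta_s=\theta(-\ell_s^2/2)=\delta\gamma_s/\gamma_s+\ell_s\,\delta\ell_s,\qquad \eta_s=\eta(\ell_s)-\Gamma(\ell_s)\,\theta_s .
\]
We have $\mathcal D_b\eta(\ell_s)=(\partial_b\ell_s)\gamma_s\theta_s$, so $\eta_s$ is flat. The forms in $\Lambda$ are closed, and the exterior derivative of $\eta_s$ is $-\delta\gamma_s\wedge\delta\ell_s-\delta\Gamma(\ell_s)\wedge\theta_s=\theta_s\wedge\eta_s$.

We claim that the $\eta_s$ are $\K$-independent modulo $\K\Lambda$. Otherwise, by flatness, there is a shortest relation
\begin{equation}
\label{eq:relation}
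\sum_{s=1}^rc_s\eta_s=\theta_0,\qquad r\ge1,\quad c_s\in\R\setminus\{0\},\quad\theta_0\in\Lambda .
\end{equation}
Take its exterior derivative and subtract its wedge product with $\theta_1$:
\[
\sum_{s\ge2}c_s(\theta_s-\theta_1)\wedge\eta_s=-\theta_1\wedge\theta_0 .
\]
By minimality, $\eta_2,\dots,\eta_r$ are independent modulo $\K\Lambda$. So $\theta_s=\theta_1$ for all $s$, and $\theta_1\wedge\theta_0=0$. As $\theta_1\ne0$ and both forms are flat, $\theta_0=c_0\theta_1$ with $c_0$ real.

Put $w=\ell_1^2/2$. Since $\theta_s=\theta_1$, we have $\ell_s^2=2(w-w_s)$ for constants $w_s$. These are distinct, $w_1=0$, and $\gamma_s=e^{w_s}\gamma_1$. With $H=\bigl(c_0+\sum_sc_s\Gamma(\ell_s)\bigr)/\gamma_1$, relation~\eqref{eq:relation} becomes
\[
\delta H=\Bigl(H+\sum_sc_se^{w_s}/\ell_s\Bigr)\,\delta w .
\]
So $H$ is algebraic over $\R(w)$, and $dH/dw-H=\sum_sc_se^{w_s}/\ell_s$. Take a finite Galois extension of $\R(w)$ that contains $H$ and all $\ell_s$. Its group commutes with $d/dw$. It acts on the $\ell_s$ by sign characters, which are distinct because the $w_s$ are. Project the equation onto the character of $\ell_1$. The component of $H$ is $\ell_1f$ with $f\in\R(w)$, and it satisfies
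\[
f+2w\,(df/dw-f)=c_1 .
\]
A pole of $f$ at a nonzero complex point gives a pole of higher order on the left. A pole of order $k$ at $0$ survives with the factor $1-2k$. A nonzero polynomial $f$ gives a left side of positive degree. So $f=0$ and $c_1=0$, a contradiction. The claim follows.

\emph{Conclusion.} Consider a $\K$-linear relation among the $\delta x_b$, $\theta(z_k)$ and $\eta(\ell_s)$. The linear map $\delta g\mapsto\partial_bg$ kills every $\theta(z)$ and $\eta(\ell)$, so the coefficient of $\delta x_b$ is zero. The claim then removes the $\eta(\ell_s)$, and the first step removes the $\theta(z_k)$. Now pass to the quotient of $\Omega$ by the span of all $\eta(\ell)$. The stated independence persists, and the chain rule holds for $\Gamma$, hence for $\gelu$.
\end{proof}

\subsection{An exact graph forms the scores}

Fix $\delta$ from Lemma~\ref{lem:indep} and a graph over an exp--log set, in local form. Call an evaluation \emph{exponential} if its formula is neither algebraic nor $\gelu$. Its \emph{exponent} $z_t$ is $y_t$ for a logarithm and $c\ell_t$ otherwise. For such an evaluation
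\begin{equation}
\label{eq:chain}
\delta y_t=\phi_t'(\ell_t)\,\delta\ell_t+\kappa_t\,\theta(z_t),\qquad\kappa_t\in\K .
\end{equation}
The other evaluations satisfy~\eqref{eq:chain} without the last term. For standard sets, $\kappa_t=e^{z_t}\psi'(e^{z_t})\ne0$. Let $Z=\R+\spn_\Q\{z_t\}$ and $Y_t=\spn_\R\{1,x_1,\dots,x_n,y_1,\dots,y_t\}$.

We say that an analytic map $F$ \emph{has scores} $S_1,\dots,S_p\in\mathcal O$ if
\begin{enumerate}
\item[(S1)] $\delta F-F'\delta x=\sum_kf_k\,\theta(S_k)$ for vectors $f_k$ over $\K$ that are linearly independent over $\R$;
\item[(S2)] the $S_k$ are linearly independent over $\R$ modulo affine functions.
\end{enumerate}

\begin{lemma}[Forced scores]
\label{lem:forms}
Let the graph, with or without products, compute a map with scores $S_1,\dots,S_p$. Then every $S_k$ lies in $Z$, and at least $p$ evaluations are exponential. If the graph is product-free, it has $p$ \emph{score evaluations}: indices $t$ with $y_t-s_t\in Y_{t-1}$ for some $s_t\in\spn_\R\{S_k\}$.
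\end{lemma}
\begin{proof}
The map $f\mapsto\delta f-f'\delta x$ is a derivation that kills the inputs. By~\eqref{eq:chain} and induction, it sends every value of the graph into the span of the $\theta(z_t)$. Suppose some $S_k$ is not in $Z$. Choose a $\Q$-linear map $\lambda\colon\mathcal O\to\Q$ that kills $Z$ but not $S_k$. By Lemma~\ref{lem:indep}, some $\K$-linear functional sends every $\theta(z)$ to $\lambda(z)$. Applied to (S1), it gives $\sum_j\lambda(S_j)f_j=0$, a contradiction. So all $S_k$ lie in $Z$, and (S2) gives $\dim_\Q Z/\R\ge p$.

In a product-free graph $Z\subseteq Y_u$, so $\mathcal S=\spn_\R\{S_k\}\subseteq Y_u$. The dimension of $\mathcal S\cap Y_t$ is $0$ at $t=0$ and $p$ at $t=u$, and it grows by at most one per step. The $p$ steps at which it grows are score evaluations.
\end{proof}

Call an exponential evaluation \emph{fresh} if its exponent is not a constant plus a rational combination of earlier exponents. There are $\dim_\Q Z/\R$ of these, so at least $p$ in Lemma~\ref{lem:forms}. The next lemma gives a gradient that treats all exponentials of the graph as constants.

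\begin{lemma}[Frozen gradient]
\label{lem:frozen}
Let the graph be product-free over a standard set.
\begin{enumerate}
\item[(i)] If $t$ is fresh, $\delta y_t$ is not in the span of $\delta x,\delta y_1,\dots,\delta y_{t-1}$.
\item[(ii)] There is a $\K$-linear map $\pi$ into rows of length $n$ such that $\nabla^\circ=\pi\circ\delta$ sends $x_b$ to the $b$-th unit row and kills $e^z$ for all $z\in Z$. It satisfies $\nabla^\circ y_t=0$ for exponential $t$ and $\nabla^\circ y_t=\phi_t'(\ell_t)\nabla^\circ\ell_t$ for all other $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:chain}, the span in (i) is the span of $\delta x$ and the $\theta(z_s)$ with $s<t$. By Lemma~\ref{lem:indep} it does not contain $\theta(z_t)$. Since $\kappa_t\ne0$, this proves (i).

The $\delta x_b$ and the fresh $\delta y_t$ are therefore independent. Let $\pi$ send the former to the unit rows and the latter to zero. For fresh $t$, $\delta y_t$ is a nonzero multiple of $\delta e^{z_t}$, so $\nabla^\circ e^{z_t}=0$. The map $z\mapsto e^{-z}\nabla^\circ e^z$ is $\Q$-linear and kills constants and fresh exponents, so it kills $Z$. The formulas for $\nabla^\circ y_t$ follow from the chain rules for $\delta$.
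\end{proof}

\subsection{Proof of Theorem~\ref{thm:head}}

Let $P$ be the attention matrix and $o_i=\sum_jP_{ij}v_j$. For $j\ne i$ put
\[
S_{ij}=q_i\cdot(k_j-k_i)/\sqrt d,\qquad E_{ij}=e^{S_{ij}}=P_{ij}/P_{ii}.
\]

\emph{The head has these $m$ scores.} The monomial $q_{i1}k_{j1}$ occurs only in $S_{ij}$, which gives (S2). The output $o_i$ is rational in $V$ and the $E_{ij}$, and the $S_{ij}$ are polynomials. Hence
\[
\delta o_i-o_i'\,\delta x=\sum_{j\ne i}P_{ij}(v_j-o_i)\,\theta(S_{ij}).
\]
Suppose $\sum_jb_jP_{ij}(v_j-o_i)=0$ with real $b_j$ and $b_i=0$. The coefficient of $v_j$ is $P_{ij}(b_j-\sum_lP_{il}b_l)$. So all $b_j$ are equal, and hence zero. Different $i$ belong to different output rows, so (S1) holds.

By Lemma~\ref{lem:indep}, the $\delta x_b$ and $\delta E_{ij}$ are independent. The $E_{ij}$ generate the same field as the $m$ off-diagonal entries of $P$. These entries are therefore algebraically independent over $\R(x)$.

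\emph{A rank bound.} The Jacobian of $\Att$ in $V$ is $P\otimes I_d$. We claim:
\begin{quote}
$(*)$ A slope map whose image contains $P(x)\otimes I_d$ for almost all $x\in B$ has at least $R$ slopes.
\end{quote}
By algebraic independence, these matrices are Zariski dense in $\{X\otimes I_d:X\mathbf1=\mathbf1\}$. Lemma~\ref{lem:rank} then writes the bilinear map $(X,V)\mapsto XV$ on $\{X\mathbf1=0\}$ with one rank-one term per slope. Set the last row of $V$ to zero. What remains is the product of a free $N\times(N-1)$ matrix and a free $(N-1)\times d$ matrix. This proves $(*)$.

\emph{Part (i), regular $\Phi$.} Apply $(*)$ to the $V$-columns of the slope map of Lemma~\ref{lem:slope}.

\emph{Part (i), exp--log $\Phi$.} Lemma~\ref{lem:forms} gives $m$ score evaluations. Each $s_t$ is a polynomial in $Q$ and $K$ alone. So the $V$-gradient of a score evaluation is a constant row plus a constant linear combination of the $V$-gradients of earlier evaluations. It needs no slope. Substituting these expressions leaves a slope map with $u-m$ slopes, and $(*)$ gives $u-m\ge R$.

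\emph{Part (i), standard $\Phi$.} A score evaluation is a polynomial in $x$ and earlier evaluations, so it is not fresh by Lemma~\ref{lem:frozen}(i). There are at least $m$ fresh evaluations. Hence at most $u-2m$ evaluations are neither exponential nor score evaluations.

Since $S_{ij}\in Z$, we have $\nabla^\circ P=0$. So the $V$-columns of $\nabla^\circ\Att$ are again $P\otimes I_d$. Compute these columns along~\eqref{eq:form}. Exponential evaluations contribute zero, and the other score evaluations are eliminated as before. Each remaining evaluation contributes the slope $a_t=\phi_t'(\ell_t)$. Thus $P(x)\otimes I_d=J(a(x))$ on $B$ for a slope map with at most $u-2m$ slopes, and $(*)$ gives $u-2m\ge R$.

\emph{Part (ii).} For regular $\Phi$, Lemma~\ref{lem:slope} expresses the $n+m$ algebraically independent analytic functions $x_b$ and $P_{ij}$, $j\ne i$, almost everywhere as fixed polynomials in $n+2u$ quantities. Any $n+2u+1$ such polynomials are algebraically dependent, so $2u\ge m$. For exp--log $\Phi$, use Lemma~\ref{lem:forms}. \qed

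\subsection{Proofs of Theorem~\ref{thm:model} and Corollary~\ref{cor:circuit}}

Let $F$ be the model. Index its heads by $g=1,\dots,Lh$, with score matrices $(s^g_{ij})$ and attention matrices $P^g$. For $k=(g,i,j)$ with $j\ne i$ put $S_k=s^g_{ij}-s^g_{ii}$. Let $f_k$ be the derivative of $F$, at zero, in a constant bias added to $s^g_{ij}$. The derivation $\delta$ obeys the chain rule at every step of the model except the exponentials, where $\delta e^{S_k}=e^{S_k}(\delta S_k+\theta(S_k))$. Hence
\[
\delta F-F'\delta x=\sum_kf_k\,\theta(S_k).
\]

Let $T\subseteq\K$ be the field generated over $\R$ by the inputs and normalizing factors of all LayerNorms, the head outputs, and the values of $\gelu'$ at the hidden units. The normalizing factors are algebraic over the LayerNorm inputs, so $T$ has transcendence degree at most $\tau$. It contains $x$ and all queries, keys, values and scores.

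The differential of a head is
\[
do_i=\sum_jP_{ij}\bigl[dv_j+(v_j-o_i)\,ds_{ij}\bigr].
\]
Multiplying the Jacobians of all steps gives $F'=\mathcal J(P)$. Here $\mathcal J$ is a matrix of polynomials with coefficients in $T$, and $P=(P^g)_g$. Define $\mathcal J^\circ$ in the same way without the terms $(v_j-o_i)\,ds_{ij}$, and put $F^\circ=\mathcal J^\circ(P)$. This is the Jacobian with the attention matrices held fixed.

\begin{lemma}[Generic weights]
\label{lem:generic}
Let $Lh\le\binom{D-1}2$. For almost all weights and every ball $B$, the model has the $M$ scores $S_k$, and the fields $T(F')$ and $T(F^\circ)$ have transcendence degree at least $M$ over $\R$.
\end{lemma}
\begin{proof}
We need (S1), (S2) and a third condition:
\begin{enumerate}
\item[(S3)] The derivatives of $\mathcal J$ and $\mathcal J^\circ$ in their $LhN^2$ formal variables, taken at $P$, have full column rank over $\K$.
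\end{enumerate}
All functions involved are analytic in the input and the weights on the whole space, so the conditions do not depend on $B$. If one of them holds for some weights, this is certified by nonzero determinants of values at finitely many inputs. These determinants are analytic in the weights, so the condition then holds almost everywhere. One example per condition is therefore enough.

Set all LayerNorm gains to one, and all biases and MLP output weights to zero. The normalized input tokens $\hat x_i$ range independently over a bounded open ball in $\mathbf1^\perp$. Take an orthonormal basis $e_1,\dots,e_{D-1}$ of $\mathbf1^\perp$. Give each head its own pair $a<b$ and put $W_g=e_ae_b^\top$. The matrices $W_g$ and $W_g^\top$ are jointly independent. They have rank one, so a head of any dimension can realize them.

\emph{(S2).} Set the output projections to zero and take $s^g_{ij}=\hat x_i^\top W_g\hat x_j$. If $\sum b_{gij}S_{gij}$ is affine in $x$, it is constant, being bounded. Its part that is bilinear in $\hat x_i$ and $\hat x_j$, $i\ne j$, has the matrix $\sum_g(b_{gij}W_g+b_{gji}W_g^\top)$. So all $b_{gij}$ vanish.

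\emph{(S1).} Set the query and key maps to zero. Let the value map of head $g$, followed by its output projection, be $\lambda W_g$. As $\lambda\to0$, $f_{gij}/\lambda$ tends to the function equal to $N^{-1}W_g(\hat x_j-\mathrm{mean}_l\,\hat x_l)$ at token $i$ and to zero at the other tokens. Take a vanishing combination of these limits with coefficients $b_{gij}$, and put $b_{gii}=0$. The coefficient of $\hat x_j$ at token $i$ gives $\sum_g(b_{gij}-\mathrm{mean}_l\,b_{gil})W_g=0$. So $b_{gij}$ does not depend on $j$ and is zero. The limits are independent, hence so are the $f_k$ for small $\lambda\ne0$.

\emph{(S3).} Use the same weights and $x=0$. With formal variables $X^g$, both $\mathcal J$ and $\mathcal J^\circ$ are the product over the blocks of $I+\lambda\varepsilon^{-1/2}\sum_gX^g\otimes W_g$, where $g$ runs over the heads of the block. Their derivative, divided by $\lambda$, tends to the injective map $(X^g)_g\mapsto\varepsilon^{-1/2}\sum_{g=1}^{Lh}X^g\otimes W_g$. So (S3) holds for small $\lambda\ne0$.

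Now let all three conditions hold. Each $\delta S_k$ lies in the span of $\delta x$ and the $\delta e^{S_l}$ of earlier blocks. By induction over the blocks, $\delta x$ and the $\delta e^{S_k}$ span the same space as $\delta x$ and the $\theta(S_k)$. By Lemma~\ref{lem:indep}, the $M$ forms $\delta e^{S_k}$ are independent. Each $e^{S_k}$ is a ratio of entries of $P$, so the entries of $\delta P$ span at least $M$ dimensions. Finally, $\delta F'\equiv(\partial\mathcal J/\partial P)\,\delta P$ modulo the span of $\delta T$. By (S3), the entries of $\delta P$ lie in the span of $\delta T$ and $\delta F'$. So $T(F')$ has transcendence degree at least $M$. The same argument applies to $F^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Take weights as in Lemma~\ref{lem:generic}.

(i) By Lemma~\ref{lem:slope}, any $u+1$ entries of $F'$ satisfy a nonzero polynomial relation almost everywhere on $B$, hence everywhere on $B$. So $M\le\tau+u$.

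(ii) This is Lemma~\ref{lem:forms}.

(iii) There are $M$ score evaluations and at least $M$ fresh evaluations. Call a score evaluation $t$ \emph{dependent} if $s_t$ is algebraic over the field generated by $x$ and the $s_r$ of earlier score evaluations $r$. All $s_t$ lie in $T$, so at least $M-\tau$ score evaluations are dependent.

For dependent $t$, differentiate the minimal polynomial of $s_t$. This writes $\delta s_t$ as a $T$-linear combination of $\delta x$ and the earlier $\delta s_r$. Since $s_r\in Y_{t-1}$ and $y_t-s_t\in Y_{t-1}$,
\begin{equation}
\label{eq:dependent}
\delta y_t\in\spn_T\{\delta x,\delta y_1,\dots,\delta y_{t-1}\}.
\end{equation}
By Lemma~\ref{lem:frozen}(i), $t$ is not fresh. Let $I$ be the set of evaluations that are neither exponential nor dependent. Then $|I|\le u-M-(M-\tau)$.

Let $T_1=T\bigl(\phi_t'(\ell_t):t\in I\bigr)$. By Lemma~\ref{lem:frozen}(ii), \eqref{eq:dependent} and induction, every $\nabla^\circ y_t$ has entries in $T_1$. So has $\nabla^\circ F$. Since all $S_k$ lie in $Z$, $\nabla^\circ$ kills the attention matrices. It obeys the chain rule at all other steps of the model, so $\nabla^\circ F=F^\circ$. Thus $T(F^\circ)\subseteq T_1$, and Lemma~\ref{lem:generic} gives
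\[
M\le\tau+|I|\le u-2M+2\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
The circuit is a graph with products over $\{(\cdot)^{-1},\exp,\log\}$. Its exponential evaluations are gates $\exp$ or $\ln$. Apply Lemma~\ref{lem:forms} with $p=m$ or $p=M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

The rank of a matrix product is invariant under permutations of its three dimensions~\cite{bcs}. Brockett and Dobkin~\cite{bd} proved that for fixed $d$ the rank with dimensions $n,n,d$ is $(1+o(1))n^2$. As in~\cite{svg}, a product costs two squares by $4ab=(a+b)^2-(a-b)^2$. It costs one by $2ab=(a+b)^2-a^2-b^2$ when $a^2$ and $b^2$ are known.

(i) For $\Mix$, spend two squares on each product of an optimal bilinear algorithm. For $\Score$, fix $\epsilon>0$ and an algorithm with $r\le(1+\epsilon)n_0^2$ products for $n_0$ queries and $n_0$ keys. Split the queries and the keys into $b=\lceil N/n_0\rceil$ groups each, padding with zeros, and run the algorithm on every pair of groups. Each factor depends on one group, so its square is shared. The total is $r(b^2+2b)\le(1+\epsilon)N^2+O(N)$, and $\epsilon$ is arbitrary.

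(ii) For $j<N$ put $E_{ij}=\exp\bigl(q_i\cdot(k_j-k_N)/\sqrt d\bigr)$. Then
\[
o_i=v_N+\nu_i^{-1}\sum_{j<N}E_{ij}(v_j-v_N),\qquad\nu_i=1+\sum_{j<N}E_{ij}.
\]
The exponents and the weighted sums are matrix products of rank $R$ and cost $2R$ squares each. There are $m$ exponentials, $N$ reciprocals and $2Nd$ squares for the final products. The total is $4R+N^2+2Nd$, and $N^2\le2m\le2R$ and $Nd\le R$. For fixed $d$, using (i) for the two matrix products gives $(4+o(1))N^2$. In a model, the LayerNorms and MLPs add $O(N)$ evaluations.

(iii) Use the same formula with free products. One reciprocal suffices, since $\nu_i^{-1}=(\prod_l\nu_l)^{-1}\prod_{l\ne i}\nu_l$. A model then makes $M+L(h+2N+ND')\le M+\tau$ evaluations. \qed

\begin{thebibliography}{99}\small
\bibitem{svg} Salishev, S., Volkovich, Z. \& Granichin, O. Transformers as generic deep neural networks: exact compilation, the cost of removing activation--activation products, and multi-agent attention clustering. arXiv:2610.28958 (2026).
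\bibitem{keles} Duman Keles, F., Wijewardena, P. M. \& Hegde, C. On the computational complexity of self-attention. In \emph{Proc. ALT} (2023).
\bibitem{alman} Alman, J. \& Song, Z. Fast attention requires bounded entries. In \emph{Proc. NeurIPS} (2023).
\bibitem{saha} Saha, B., Xu, Y., Ye, C. \& Yu, H. On the computational hardness of transformers. arXiv:2603.11332 (2026).
\bibitem{lin} Lin, Y. \& Myrisiotis, D. Transformers are hard for machines, not only for circuits. arXiv:2612.33089 (2026).
\bibitem{huang} Huang, Z. \& Chen, G. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055 (2026).
\bibitem{bcs} B\"urgisser, P., Clausen, M. \& Shokrollahi, M. A. \emph{Algebraic Complexity Theory} (Springer, 1997).
\bibitem{winograd} Winograd, S. On the number of multiplications necessary to compute certain functions. \emph{Comm. Pure Appl. Math.} \textbf{23}, 165--179 (1970).
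\bibitem{shamos} Shamos, M. I. \& Yuval, G. Lower bounds from complex function theory. In \emph{Proc. FOCS} (1976).
\bibitem{ax} Ax, J. On Schanuel's conjectures. \emph{Ann. of Math.} \textbf{93}, 252--268 (1971).
\bibitem{rosenlicht} Rosenlicht, M. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} \textbf{65}, 485--492 (1976).
\bibitem{risch} Risch, R. H. Algebraic properties of the elementary functions of analysis. \emph{Amer. J. Math.} \textbf{101}, 743--759 (1979).
\bibitem{ssc} Singer, M. F., Saunders, B. D. \& Caviness, B. F. An extension of Liouville's theorem on integration in finite terms. \emph{SIAM J. Comput.} \textbf{14}, 966--990 (1985).
\bibitem{bcr} Bochnak, J., Coste, M. \& Roy, M.-F. \emph{Real Algebraic Geometry} (Springer, 1998).
\bibitem{grs} Graham, R. L., Rothschild, B. L. \& Spencer, J. H. \emph{Ramsey Theory}, 2nd edn (Wiley, 1990).
\bibitem{bd} Brockett, R. W. \& Dobkin, D. On the number of multiplications required for matrix multiplication. \emph{SIAM J. Comput.} \textbf{5}, 624--628 (1976).
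\end{thebibliography}

\end{document}
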